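# On the Number of Copies in Alternative SOR-like Iteration Methods for Absolute Value Equations with Inexact Solves

Claude

*Autonomous unpublished manuscript*

**Abstract:** The alternative SOR-like (ASOR-like) iteration method for the absolute value equation $Ax-|x|=b$, with $\|A^{-1}\|\le\nu<1$, carries a redundant copy of the unknown. We determine what such copies can achieve when each linear system is solved from the previous iterate to a fixed relative residual $\eta\in(0,1)$. We consider all stationary methods that keep the first line of the ASOR-like method and update $p$ copies linearly with scalar coefficients. For fixed $p$ and $\eta$, the best worst-case convergence factor is $1-\Theta((1-\nu)^{1+1/(2p)})$ as $\nu\to1$. Our bounds are uniform in $p$, and with arbitrarily many copies the best factor is $1-\Theta((1-\nu)/\ln\frac1{1-\nu})$. We also give a necessary and sufficient condition for the inexact ASOR-like method with $0<\omega<2$ to converge on all such equations.

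**Keywords:** absolute value equations; SOR-like method; inexact solves; lower bound; rational approximation

**MSC:** 65F10; 65H10; 90C30; 41A20

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we consider the absolute value equation (AVE)

$$Ax-|x|-b=0, \tag{1}$$

where $|x|$ is taken componentwise. We assume throughout that $\|A^{-1}\|\le\nu<1$, so that the following result applies.

**Lemma 1** ([1]). *If $A$ is nonsingular and $\|A^{-1}\|<1$, then (1) has exactly one solution $x^*$ for each $b$.*

Ke and Ma [2] obtained the SOR-like method by introducing the variable $y=|x|$. Its parameter was studied in [3,4], and a related fixed point iteration (FPI) was given in [5]. Zhang, Yu and Yuan [6] introduced a plain copy of the unknown instead. They applied SOR to the system $Ay-|x|=b$, $x=y$, which gives the following method.

**Algorithm 1** ([6]). (The ASOR-like iteration method)

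Choose $\omega>0$ and $x^0,y^0\in\mathbb R^n$. For $k=0,1,\dots$, set

$$\begin{cases}y^{k+1}=(1-\omega)y^k+\omega A^{-1}(|x^k|+b),\\ x^{k+1}=(1-\omega)x^k+\omega y^{k+1}.\end{cases} \tag{2}$$

They gave the convergence range $0<\omega<2/(1+\sqrt\nu)$, recommended parameters $\omega<1$, and left large-scale problems for further study. Later, Liu et al. [7] proved the same range for the SOR-like method and showed that their bound on its convergence factor is smallest at $\omega=1$, which is the Picard iteration. The two ranges agree for a simple reason: eliminating $y$ from either method gives

$$x^{k+1}=2(1-\omega)x^k-(1-\omega)^2x^{k-1}+\omega^2A^{-1}(|x^k|+b),\qquad k\ge1. \tag{3}$$

With exact solves, therefore, the copy yields no new recurrence.

For large problems, the system $Ay=|x^k|+b$ is solved by an inner iteration. If this iteration starts from $y^k$ and reduces the residual by a factor $\eta\in(0,1)$, the first line of (2) becomes

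$$r^k=|x^k|+b-Ay^k,\qquad \|Ad^k-r^k\|\le\eta\|r^k\|,\qquad y^{k+1}=y^k+\omega d^k. \tag{4}$$

Inner–outer methods for (1) were studied in [8–10], where sufficient conditions for convergence are given. Tight rates under relative errors are known for some specific gradient methods [11]. We know of no earlier sharp result for SOR-like methods under (4).

In this paper, we ask how far the device of [6] can be taken. We keep (4) and replace the second line of (2) by an arbitrary stationary linear rule, with scalar coefficients, for $p$ copies of the unknown. Let $q_p$ be the best worst-case convergence factor of such a method, as defined in Section 3, and put

$$\varepsilon=1-\nu,\qquad \Gamma_p=p\,\bigl(\varepsilon^{-1/(2p)}-1\bigr). \tag{5}$$

Our main result is that, for all $p\ge1$, $0<\eta<1$ and $3/4\le\nu<1$,

$$\frac{1-\eta}{384}\cdot\frac{\varepsilon}{\Gamma_p}\ \le\ 1-q_p\ \le\ \frac{C_0}{\eta^3}\cdot\frac{\varepsilon}{\Gamma_p}, \tag{6}$$

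where $C_0$ is an absolute constant. For fixed $\eta$, the asymptotic number of iterations per digit of accuracy is thus of order $\varepsilon^{-3/2}$ with one copy, $\varepsilon^{-5/4}$ with two, and $\varepsilon^{-7/6}$ with three. Each further copy improves the exponent, but no number of copies goes below the order $\varepsilon^{-1}\ln(1/\varepsilon)$.

We also find the exact convergence domain of the inexact version of Algorithm 1 for $0<\omega<2$. The choice $\omega=1$ tolerates only $\eta<(1-\nu)/(1+\nu)$. Under-relaxation raises this limit to $(2+o(1))\sqrt{1-\nu}$ as $\nu\to1$, and no further.

Several of our tools come from other fields. The convergence proof uses multipliers of Zames–Falb type [12,13], which were applied to optimization algorithms in [14]. The Poisson integral is a classical source of performance limits in control theory [15]. Our geometrically spaced parameters follow the idea of Newman's rational approximation of $|t|$ [16]. Lower bounds for stationary optimization methods with bounded memory and exact data appear in [17].

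Section 2 collects notation and two lemmas. Section 3 defines the methods and gives necessary and sufficient convergence conditions. Section 4 proves (6). Section 5 contains two examples, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. Recall that $\||x|-|y|\|\le\|x-y\|$. For real $a$ and $|\lambda|=q$, direct expansion gives

$$|\lambda-a|^2=a\psi^2+(1-a)(q^2-a),\qquad \psi:=|\lambda-1|. \tag{7}$$

For a sequence of vectors $f^k$ that vanishes for $k<0$, let $\hat f(\lambda)=\sum_kf^k\lambda^{-k}$. Given $q$ and a weight $\phi\ge0$ on the circle $|\lambda|=q$, define

$$\|f\|_{[\phi]}^2=\frac1{2\pi}\int_0^{2\pi}\phi(qe^{i\theta})\,\|\hat f(qe^{i\theta})\|^2\,d\theta. \tag{8}$$

By Parseval's identity, $\|f\|_{[1]}^2=\sum_kq^{-2k}\|f^k\|^2$.

A real rational function has *degree at most $p$* if it is a quotient of real polynomials of degree at most $p$.

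**Lemma 2.** *Let $0<\eta<1$, $a,r\in\mathbb R^n$ and $\tilde a=a/(1-\eta^2)$. Then $\|a-r\|\le\eta\|r\|$ if and only if $\|r-\tilde a\|\le\eta\|\tilde a\|$.*

**Proof.** Expanding both sides shows that $\eta^2\|r\|^2-\|a-r\|^2=(1-\eta^2)(\eta^2\|\tilde a\|^2-\|r-\tilde a\|^2)$. □

**Lemma 3** ([18], Theorem 6.2). *Let $f$ be analytic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with $f(0+)=0$. Suppose that $\operatorname{Im}f(X)\ge0$ whenever $\operatorname{Im}X>0$. Then there are $f_1\ge0$ and a positive measure $\mu$ such that*

$$f(X)=f_1X+\int_{(0,\infty)}\frac X{X+t}\,d\mu(t).$$

## 3. ASOR-like Iteration Methods with Several Copies

In the following method, each copy is updated by an arbitrary fixed affine combination of the available vectors.

**Algorithm 2.** (The inexact ASOR-like iteration method with $p$ copies)

Choose $\omega>0$, $M=(m_{ij})\in\mathbb R^{p\times p}$ and $c,w\in\mathbb R^p$. Given $y^0,z_1^0,\dots,z_p^0\in\mathbb R^n$, for $k=0,1,\dots$ compute

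$$\begin{cases}x^k=y^k+\sum_jw_j(z_j^k-y^k),\\ y^{k+1}\ \text{by (4)},\\ z_i^{k+1}=y^{k+1}-c_i(y^{k+1}-y^k)+\sum_jm_{ij}(z_j^k-y^k),\quad i=1,\dots,p.\end{cases} \tag{9}$$

The parameters may depend on $\nu$ and $\eta$. We speak of an *averaging method* when the copies obey

$$z_j^{k+1}=(1-\tau_j)z_j^k+\tau_jy^{k+1},\qquad x^k=\sum_jw_jz_j^k, \tag{10}$$

with $0<\tau_j\le1$, $w_j>0$ and $\sum_jw_j=1$. This is (9) with $M=\operatorname{diag}(1-\tau_j)$ and $c_j=1-\tau_j$. The *inexact ASOR-like method* is the case $p=1$, $w_1=1$, $m_{11}=c_1=1-\omega$. It is an averaging method when $\omega\le1$.

A *run* is any sequence satisfying (9), with any choice of the $d^k$ allowed by (4). Let

$$E_k=\|A(y^k-x^*)\|+\sum_j\|A(z_j^k-x^*)\|.$$

A method *has factor* $q>0$ if, for every $n$ and every AVE (1) with $\|A^{-1}\|\le\nu$, there is a constant $C$ such that all runs satisfy $E_k\le Cq^kE_0$. The number $q_p$ in (6) is the infimum of the factors of all methods with $p$ copies. It is nonincreasing in $p$, because an additional copy can be set equal to $y^k$ and ignored.

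To each method we attach the quantities

$$\alpha=\omega(1-\eta^2),\qquad s(\lambda)=\frac{\lambda-1}\alpha,\qquad K(\lambda)=1-(\lambda-1)\,w^\top(\lambda I-M)^{-1}c. \tag{11}$$

The function $K$ has degree at most $p$, is bounded at infinity, and satisfies $K(1)=1$. For an averaging method,

$$K(\lambda)=\sum_jw_jK_j(\lambda),\qquad K_j(\lambda)=\frac{\tau_j\lambda}{\lambda-1+\tau_j}. \tag{12}$$

Let $\Lambda$ be the set of complex numbers $\lambda$, other than eigenvalues of $M$, at which $|1+s|\le\eta|s|+\nu|K|$. Note that $1\notin\Lambda$.

**Theorem 1.** *Consider any method (9).*

*(i) If the method has factor $q$, then $|\lambda|\le q$ for all $\lambda\in\Lambda$. Consequently, in the region $|\lambda|\ge q$ the function $K$ has no pole, $1+s$ has no zero, and*

$$\nu|K(\lambda)|+\eta|s(\lambda)|\le|1+s(\lambda)|. \tag{13}$$

*(ii) If $\Lambda$ meets the unit circle, then some AVE with $n=2$ and $\|A^{-1}\|\le\nu$ has a run that does not converge.*

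**Proof.** Fix $\lambda\in\Lambda$. The closed disc with center $0$ and radius $\nu|K|$ meets the closed disc with center $1+s$ and radius $\eta|s|$. The second disc is not $\{0\}$. Hence there is a complex number $\mu$ with

$$0<|\mu|\le\nu,\qquad |\mu K-1-s|\le\eta|s|.$$

Identify $\mathbb R^2$ with $\mathbb C$. Let $A$ be multiplication by $1/\mu$, and set $x^*=(1,1)^\top$ and $b=Ax^*-x^*$. For $\delta>0$, put

$$y^k=x^*+\delta\lambda^k,\qquad z_j^k=y^k-\delta\lambda^k(\lambda-1)\bigl[(\lambda I-M)^{-1}c\bigr]_j.$$

These vectors satisfy the third line of (9), and the first line gives $x^k=x^*+\delta K\lambda^k$. As long as $x^k$ has positive entries, the correction $d^k=(y^{k+1}-y^k)/\omega$ satisfies

$$r^k=\frac{\delta\lambda^k}\mu(\mu K-1),\qquad \frac{Ad^k}{1-\eta^2}=\frac{\delta\lambda^k}\mu\,s,$$

so (4) holds by Lemma 2.

Given $N$, a sufficiently small $\delta$ keeps all these vectors positive for $k\le N$. Thus there is a run with $E_N=|\lambda|^NE_0$ and $E_0>0$. The AVE does not depend on $N$, so every factor $q$ is at least $|\lambda|$. If $|\lambda|=1$, one $\delta$ works for all $k$, which proves (ii).

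It follows that (13) holds for $|\lambda|>q$, except possibly at eigenvalues of $M$. This bound excludes poles of $K$ in $|\lambda|\ge q$, and continuity extends it to that whole region. At a zero of $1+s$ it would give $\eta\le0$. □

In these examples the sign pattern is constant and the inner solver is a fixed linear map. We next show that, for averaging methods, changing signs and varying inner errors can do no worse, provided $q^2>\max_j(1-\tau_j)$. The key is the following representation.

**Lemma 4.** *Consider an averaging method, and let $0<q<1$ satisfy $1-\tau_j<q^2$ for all $j$. On $|\lambda|=q$, the function $D=|s|/|K|$ is continuous and positive, and it is the sum of a uniformly convergent series*

$$D(\lambda)=\sum_{l\ge1}\beta_l\,|1-\lambda^{-l}|^2,\qquad\beta_l\ge0.$$

**Proof.** Write $\lambda=qe^{i\theta}$ and $X=|\lambda-1|^2$. The map $\varrho\mapsto t=q(\varrho+\varrho^{-1}-q-q^{-1})$ is a bijection from $(0,q)$ onto $(0,\infty)$. Summing geometric series, with $h=\varrho/(q(1-\varrho^2))$, we get

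$$\frac1{X+t}=h\Bigl(1+2\sum_{l\ge1}\varrho^l\cos l\theta\Bigr),\qquad \frac1t=h\Bigl(1+\sum_{l\ge1}\varrho^l(q^l+q^{-l})\Bigr). \tag{14}$$

Since $q^l+q^{-l}-2\cos l\theta=q^l|1-\lambda^{-l}|^2$, subtraction gives

$$\frac X{X+t}=th\sum_{l\ge1}(\varrho q)^l\,|1-\lambda^{-l}|^2. \tag{15}$$

Put $\varrho_j=(1-\tau_j)/q\in[0,q)$. By (12), $K=\sum_{k\ge0}\kappa_ke^{-ik\theta}$ with $\kappa_k=\sum_jw_j\tau_j\varrho_j^k$. The $l$-th Fourier coefficient of $|K|^2$ is

$$\sum_k\kappa_k\kappa_{k+|l|}=\sum_j\Bigl(w_j\tau_j\sum_k\kappa_k\varrho_j^k\Bigr)\varrho_j^{|l|}.$$

By (14), it follows that $|K|^2=S(X)$, where $S$ is a nonzero combination, with nonnegative coefficients, of the constant $1$ and functions $1/(X+t_j)$ with $t_j>0$. In particular, $K\ne0$ on the circle.

For complex $X$ with $\operatorname{Im}X>0$, we have $\arg S(X)\in(-\pi,0]$. Therefore $f(X)=X^{1/2}S(X)^{-1/2}$ satisfies the hypotheses of Lemma 3, and $D=f(X)/\alpha$ on the circle. Insert (15) and $X=q^2|1-\lambda^{-1}|^2$ into the representation of $f$. All terms are nonnegative, so we may exchange sum and integral. The convergence is uniform by Dini's theorem. □

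**Theorem 2.** *Consider an averaging method. Let $0<q<1$ satisfy $|1-\omega|<q$ and $1-\tau_j<q^2$ for all $j$. If*

$$\nu|K(\lambda)|+\eta|s(\lambda)|<|1+s(\lambda)|\qquad\text{for all }|\lambda|=q, \tag{16}$$

*then the method has factor $q$, with a constant $C$ independent of $n$, $A$ and $b$.*

**Proof.** Choose $\nu'>\nu$ for which (16) still holds. Fix a run and an index $N$.

We first modify the run from step $N$ onward so that its transforms converge. Let $m$ be a large integer, and set $t_k=1$ for $k\le N$ and $t_k=\max\{0,1-(k-N)/m\}$ for $k>N$. Define

$$u^k=A(y^k-x^*),\qquad v^k=A(x^k-x^*),\qquad g^k=t_k(|x^k|-|x^*|),$$

all taken to be zero for $k<0$. For $0\le k<N$ we have $r^k=g^k-u^k$. For $k\ge N$ we take this as the definition of $r^k$ and use $d^k=A^{-1}r^k$, leaving the other updates unchanged.

Eventually $g^k=0$ and $u^{k+1}=(1-\omega)u^k$. Since $|1-\omega|<q$ and $1-\tau_j<q$, all transforms below converge absolutely on $|\lambda|=q$.

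*The nonlinear term.* For all $k$ and all $l\ge1$,

$$\|g^k-g^{k-l}\|\le\nu\|v^k-v^{k-l}\|+\frac lm\|v^{k-l}\|.$$

Let $D_J$ be the $J$-th partial sum in Lemma 4. By Parseval's identity,

$$\|g\|_{[D_J]}^2=\sum_{l\le J}\beta_l\sum_kq^{-2k}\|g^k-g^{k-l}\|^2,$$

and likewise for $v$. Minkowski's inequality gives

$$\|g\|_{[D_J]}\le\nu\|v\|_{[D]}+\frac{C_J}m\|v\|_{[1]},\qquad C_J^2=\sum_{l\le J}\beta_ll^2q^{-2l}.$$

Now $D_J/D\to1$ uniformly and $\min D>0$. Taking first $J$ and then $m$ large, independently of the AVE, the run and $N$, we obtain

$$\|g\|_{[D]}\le\nu'\|v\|_{[D]}. \tag{17}$$

*The inner error.* For $k\ge0$, put $\tilde u^k=(u^{k+1}-u^k)/\alpha=Ad^k/(1-\eta^2)$ and $h^k=g^k-u^k-\tilde u^k$. By Lemma 2, $\|h^k\|\le\eta\|\tilde u^k\|$.

From here on, implied constants depend only on $\nu$, $\eta$, $q$ and the parameters of the method. The transform of $\tilde u$ is $s\hat u-\lambda u^0/\alpha$, and (10) gives $\hat v=K\hat u+O(E_0)$ on the circle. Together with (17), this yields

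$$(1+s)\hat u=\hat g-\hat h+O(E_0),$$

$$\|g\|_{[D]}\le\nu'\|u\|_{[|sK|]}+O(E_0),\qquad \|h\|_{[1]}\le\eta\|u\|_{[|s|^2]}+O(E_0).$$

*Conclusion.* Take norms in the first of these relations, multiply by $|s|\,\|\hat u\|$ and integrate over the circle. Since $|s|^2=|sK|\,D$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\|u\|_{[|s||1+s|]}^2&\le\|u\|_{[|sK|]}\|g\|_{[D]}+\|u\|_{[|s|^2]}\|h\|_{[1]}+O(E_0)\|u\|_{[1]}\\&\le\nu'\|u\|_{[|sK|]}^2+\eta\|u\|_{[|s|^2]}^2+O(E_0)\|u\|_{[1]}.\end{aligned}$$

The function $|s|\,(|1+s|-\nu'|K|-\eta|s|)$ has a positive minimum on the circle. Hence $\|u\|_{[1]}=O(E_0)$, and in particular $\|u^N\|=O(q^NE_0)$.

The vector $u^N$ belongs to the original run, and $N$ was arbitrary. Since $1-\tau_j<q$, (10) gives the same bound for the copies. □

We can now determine exactly when Algorithm 1 survives inexact solves.

**Theorem 3.** *Let $0<\omega<2$ and $0<\eta<1$. All runs of the inexact ASOR-like method converge to $x^*$, for all AVEs with $\|A^{-1}\|\le\nu$, if and only if*

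$$\nu<\nu^*:=\min_{0\le t\le2/\alpha}\sqrt{1+(1-\omega)(1-\eta^2)^2t^2}\,\Bigl(\sqrt{1+(1-\alpha)t^2}-\eta t\Bigr). \tag{18}$$

*Moreover:*

*(a) For $1\le\omega<2$ and $\omega'=\omega(1+\eta)$, condition (18) is equivalent to $\nu\omega\omega'<(2-\omega)(2-\omega')$.*

*(b) For $0<\omega<1$, condition (18) holds if $\eta/(1-\eta^2)<2\sqrt{(1-\omega)\nu(1-\nu)}$.*

*(c) If $\eta\ge2\sqrt{1-\nu}$, then (18) fails for every $\omega\in(0,2)$.*

**Proof.** Here $K=\omega\lambda/(\lambda-1+\omega)$. On the unit circle, $t=|s|$ ranges over $[0,2/\alpha]$. By (7), the two square roots in (18) are $1/|K|$ and $|1+s|$. Thus (18) says that $\Lambda$ misses the unit circle, and it is necessary by Theorem 1(ii).

If $\omega\le1$ and (18) holds, then by continuity Theorem 2 applies for $q$ close to $1$.

Let $\omega\ge1$. The inequality in (a) says that $-1\notin\Lambda$, so it follows from (18). It remains to show that this inequality implies convergence. For $k\ge1$,

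$$x^{k+1}-x^k=(1-\omega)(x^k-x^{k-1})+\omega^2d^k,\qquad r^{k+1}=r^k-\omega Ad^k+|x^{k+1}|-|x^k|.$$

With $\Delta_k=\|A(x^k-x^{k-1})\|$, we obtain, as in the comparison arguments of [2,6,7],

$$\begin{pmatrix}\Delta_{k+1}\\ \|r^{k+1}\|\end{pmatrix}\le T\begin{pmatrix}\Delta_k\\ \|r^k\|\end{pmatrix},\qquad T=\begin{pmatrix}\omega-1&\omega\omega'\\ \nu(\omega-1)&\omega'-1+\nu\omega\omega'\end{pmatrix}. \tag{19}$$

The inequality in (a) gives $0\le\det T=(\omega-1)(\omega'-1)<1$ and $0\le\operatorname{tr}T<1+\det T$. So the spectral radius of $T$ is less than one. Hence $x^k$ converges, $y^k$ has the same limit, and $r^k\to0$ shows that the limit is $x^*$. This proves the criterion and (a).

For (b), let $\beta=\eta/((1-\eta^2)\sqrt{1-\omega})$, so that $\beta<2\sqrt{\nu(1-\nu)}\le1$. Put $\sinh\varphi=\sqrt{1-\omega}\,(1-\eta^2)t$. The first square root in (18) is $\cosh\varphi$, and the second is at least as large. The expression being minimized is therefore at least

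$$\tfrac12(1+\cosh2\varphi-\beta\sinh2\varphi)\ge\tfrac12\bigl(1+\sqrt{1-\beta^2}\bigr)>\nu.$$

For (c), both square roots are at most $\sqrt{1+t^2}$. Taking $t=\eta/2$ gives $\nu^*\le1+t^2-\eta t=1-\eta^2/4$. □

**Remark 1.** Setting $\eta=0$ in (a) recovers the limit $\omega<2/(1+\sqrt\nu)$ of [6,7]. By (b) and (c), the supremum of the tolerances $\eta$ that some $\omega\in(0,2)$ can handle is $(2+o(1))\sqrt{1-\nu}$ as $\nu\to1$.

## 4. Optimal Parameters and the Optimal Convergence Factor

By Theorem 3(c), a single parameter cannot handle a fixed tolerance when $\nu$ is close to $1$. We now let all parameters of Algorithm 2 vary.

Inequality (13) forces $|K|$ to fall off linearly in $|\lambda-1|$ along the circle, whereas $|K|^2$ is a rational function of $|\lambda-1|^2$. The next two lemmas measure the cost of this. The first uses the classical rank property of Loewner matrices (see [19]).

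**Lemma 5.** *Let $R$ be a real rational function of degree at most $p$. There are no points $0<X_0<\dots<X_{2p+1}$ at which the values $R_l=R(X_l)$ are finite and positive and satisfy*

$$R_{l+1}\ge16R_l,\qquad \frac{R_l}{X_l}\ge16\,\frac{R_{l+1}}{X_{l+1}},\qquad 0\le l\le2p.$$

**Proof.** Suppose such points exist, and consider the matrix

$$\mathcal L_{ij}=\frac{R_{2j+1}-R_{2i}}{X_{2j+1}-X_{2i}},\qquad 0\le i,j\le p.$$

Write $R=P/Q$ in lowest terms. Then $Q(X)Q(Y)(R(X)-R(Y))/(X-Y)$ is a polynomial of degree at most $p-1$ in $X$. Hence $\mathcal L$ has rank at most $p$ and is singular.

Put $a_l=R_l/X_l$. For $l<l'$, the slope $(R_{l'}-R_l)/(X_{l'}-X_l)$ lies between $\frac{15}{16}a_{l'}$ and $a_{l'}$. Define $h_0=1$ and $h_i=4h_{i-1}a_{2i}/a_{2i+1}$. Then $h_i\ge4h_{i-1}$ and

$$a_{2i+1}h_i=4a_{2i}h_{i-1}\le\tfrac14a_{2i-1}h_{i-1}.$$

For $j>i$ this gives $0<\mathcal L_{ij}h_j\le a_{2j+1}h_j\le4^{i-j}a_{2i+1}h_i$. For $j<i$ it gives $0<\mathcal L_{ij}h_j\le a_{2i}h_j\le4^{j-i}a_{2i+1}h_i$. Therefore

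$$\sum_{j\ne i}|\mathcal L_{ij}|h_j\le\tfrac23a_{2i+1}h_i<\mathcal L_{ii}h_i.$$

So $\mathcal L\operatorname{diag}(h_j)$ is strictly diagonally dominant, a contradiction. □

**Lemma 6.** *Let $t_0>0$ and let $L$ be a positive integer. If $R$ is a real rational function of degree at most $p$ with $t\le R(t^2)<\infty$ for $t_0\le t\le t_0e^L$, then*

$$\int_{t_0}^{t_0e^L}\frac{R(t^2)}{t^2}\,dt\ \ge\ \frac{2p+1}{120}\bigl(e^{L/(2p+1)}-1\bigr).$$

**Proof.** For $0\le i<L$, let $f_i\ge1$ be the minimum of $R(t^2)/t$ on $[t_0e^i,t_0e^{i+1}]$, attained at $\xi_i$. The integral is at least $\sum_if_i$.

Call two indices $i<j$ *separated* if $e^{j-i-1}\ge16\max\{f_i,f_j\}$. In that case $\xi_j/\xi_i\ge16\max\{f_i,f_j\}$, so the points $\xi_i^2$ and $\xi_j^2$ satisfy both inequalities of Lemma 5.

Start with $i_0=0$, and let $i_{l+1}$ be the least index above $i_l$ that is separated from it, as long as one exists. By Lemma 5, at most $2p+1$ indices are chosen. They split $\{0,\dots,L-1\}$ into consecutive blocks, each beginning at a chosen index.

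In a block of length $\ell\ge2$, the first and last indices are not separated. Hence

$$e^\ell\le16e^2\sum_{i\in\text{block}}f_i,$$

and this is also true for $\ell=1$. Add blocks of length zero until there are $2p+1$. By convexity,

$$16e^2\sum_if_i\ \ge\sum_{\text{blocks}}(e^\ell-1)\ \ge\ (2p+1)\bigl(e^{L/(2p+1)}-1\bigr).$$

Since $16e^2<120$, the claim follows. □

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $p\ge1$ and $\nu,\eta\in(0,1)$. If a method (9) with $p$ copies has factor $q_0<1$, then*

$$1-q_0\le\frac{C_0}{\eta^3}\cdot\frac\varepsilon{\Gamma_p}.$$

**Proof.** The zero of $1+s$ is $1-\alpha$, so Theorem 1 gives $|1-\alpha|<1$. Let $L$ be the least positive integer with $e^{-L}\le1-q_0$. Then

$$e^L\le\frac e{1-q_0}. \tag{20}$$

Put $t_0=\eta e^{-L}/4$ and $q=1-\alpha t_0$. Since $q_0\le q<1$, Theorem 1 applies on $|\lambda|\ge q$.

The function $F=\nu K/(1+s)$ is analytic in that region, including at infinity, and satisfies $|F|\le1$ and $F(1)=\nu$. Poisson's formula at $\lambda=1$, Jensen's inequality and symmetry under conjugation give

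$$\frac1\pi\int_0^\pi\frac{1-q^2}{|1-qe^{i\theta}|^2}\bigl(1-|F(qe^{i\theta})|^2\bigr)\,d\theta\le1-\nu^2\le2\varepsilon.$$

Change the variable to $t=|s(qe^{i\theta})|$. It increases from $t_0$ to $(1+q)/\alpha>\eta/4$, and $dt/d\theta\le1/\alpha$. Since $(1-q^2)/\alpha\ge t_0$, we get

$$\int_{t_0}^{\eta/4}\frac{1-|F|^2}{t^2}\,dt\le\frac{2\pi\varepsilon}{t_0}. \tag{21}$$

Let $H=|1+s|^2-\nu^2|K|^2$. For $t\le\eta/4$ we have $\frac34\le|1+s|\le\frac54$, and (13) gives

$$H\ge|1+s|\,\eta t\ge\tfrac34\eta t,\qquad |1-\alpha|\,t^2\le\tfrac14\eta t\le\tfrac13H. \tag{22}$$

By (7), $|1+s|^2=1-(1-q^2)/\alpha+(1-\alpha)t^2$. Define

$$R(t^2)=\frac2\eta\bigl(H-(1-\alpha)t^2\bigr)=\frac2\eta\Bigl(1-\frac{1-q^2}\alpha-\nu^2|K|^2\Bigr).$$

For a real polynomial $P$ of degree at most $p$, the function $|P(qe^{i\theta})|^2$ is a polynomial of degree at most $p$ in $\cos\theta$, and hence in $t^2$. So $R$ is rational of degree at most $p$. By (22),

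$$t\le R(t^2)\le\frac{8H}{3\eta}\le\frac6\eta\bigl(1-|F|^2\bigr),\qquad t_0\le t\le\eta/4=t_0e^L.$$

Set

$$G=e^{L/(2p+1)},\qquad\kappa=\frac{\eta^2}{5760\pi},\qquad Z=\frac{\varepsilon e^L}\kappa.$$

Lemma 6 and (21) give

$$Z\ge(2p+1)(G-1)\ge L\ge1.$$

In particular $G\le2Z$, so $\varepsilon^{-1}=G^{2p+1}/(\kappa Z)\le B^2G^{2p}$, where $B=\sqrt{2/\kappa}>1$. Using $p(B^{1/p}-1)\le B-1$, we find

$$\Gamma_p\le pB^{1/p}(G-1)+p(B^{1/p}-1)\le2BZ.$$

By (20), $(1-q_0)\Gamma_p\le2\sqrt2\,e\,\kappa^{-3/2}\varepsilon$, which is the claim. □

The order of this bound is attained by averaging copies with geometrically spaced relaxation parameters.

**Theorem 5.** *Let $0<\eta<1$, $p\ge1$ and $\gamma:=\varepsilon^{-1/(2p)}\ge2$. Put $\tau_0=(1-\eta)/16$. The averaging method with*

$$\omega=1,\qquad\tau_j=\tau_0\gamma^{1-2j},\qquad w_j=\frac{\gamma^{2-2j}}{\sum_{i=1}^p\gamma^{2-2i}},\qquad j=1,\dots,p,$$

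*has factor $1-\dfrac{1-\eta}{64p}\,\varepsilon^{1+1/(2p)}$.*

**Proof.** Let $\sigma=\tau_0\varepsilon/(2p\gamma)$ and $q=\sqrt{1-\sigma}$. The claimed factor is $1-\sigma/2\ge q$. We have $\sigma\le\tau_j/2$, $\tau_j\le1/2$ and $q-\eta\ge8\tau_0$. By Theorem 2, it suffices to verify (16).

On $|\lambda|=q$ we have $|\lambda-q^2|=q\psi$, so $|\lambda-\eta^2|\le q\psi+q^2-\eta^2$. By (7) with $a=\eta^2$,

$$|1+s|-\eta|s|=\frac{q^2-\eta^2}{|\lambda-\eta^2|+\eta\psi}\ge\Bigl(1+\frac\psi{q-\eta}\Bigr)^{-1}. \tag{23}$$

With $\xi=\psi/\tau_0$, it is therefore enough to prove that $\Pi:=\nu|K|(1+\xi/8)<1$.

Again by (7),

$$|K_j|^2=\frac{q^2}{1-\sigma/\tau_j+(1-\tau_j)\psi^2/\tau_j^2}\le\frac1{1-\sigma/\tau_j+\psi^2/(2\tau_j^2)}. \tag{24}$$

The last denominator is at least $(1-\sigma/\tau_j)(1+\psi^2/(2\tau_j^2))$. We use $(1-a)^{-1/2}\le1+a$ for $0\le a\le\frac12$, and $(1+a/2)^{-1/2}\le1-\frac16\min\{1,a\}$ for $a\ge0$. These give

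$$|K_j|\le1+\frac\sigma{\tau_j}-\frac16\min\Bigl\{1,\frac{\psi^2}{\tau_j^2}\Bigr\}.$$

Since $\frac34\le w_1\le1$ and $w_j/\tau_j=w_1\gamma/\tau_0$, summation yields

$$|K|\le1+\frac\varepsilon2-\frac18\sum_{j=1}^p\min\{\gamma^{2-2j},\ \xi^2\gamma^{2j}\}. \tag{25}$$

There are three cases.

- If $\xi\le\varepsilon$, then (25) gives $\Pi\le\exp(-\varepsilon+\varepsilon/2+\varepsilon/8)<1$.
- If $\varepsilon\le\xi\le1$, choose $j\in\{1,\dots,p\}$ with $\gamma^{-2j}\le\xi\le\gamma^{2-2j}$. The $j$-th minimum in (25) is at least $\xi$, so $\Pi\le\exp(-\varepsilon/2)<1$.
- If $\xi\ge1$, then (24) gives $|K|\le\sqrt2\,\tau_1/\psi=\sqrt2/(\gamma\xi)$, so $\Pi\le9\sqrt2/16<1$.

Thus (16) holds. □

**Corollary 1.** *The bounds (6) hold for all $p\ge1$, $0<\eta<1$ and $3/4\le\nu<1$.*

**Proof.** The right inequality follows from Theorem 4. For the left one, let $p_0=\lfloor\log_4(1/\varepsilon)\rfloor\ge1$.

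If $p\le p_0$, then Theorem 5 applies and $p\gamma\le2\Gamma_p$. If $p>p_0$, use only $p_0$ copies. The corresponding $\gamma$ lies in $[2,4)$, and $\Gamma_p\ge\frac12\ln(1/\varepsilon)$, so $p_0\gamma\le6\Gamma_p$. In both cases $1-q_p\ge(1-\eta)\varepsilon/(384\,\Gamma_p)$. □

**Remark 2.** In the examples of Theorem 1, all iterates are positive. On positive iterates, the SOR-like method [2] and the FPI method [5], with warm-started inexact solves, coincide with cases of Algorithm 2 with $p=1$ after $x$ and $y$ are interchanged. For fixed $\eta$, they too need at least order $(1-\nu)^{-3/2}$ iterations per digit in the worst case, whatever their parameters.

**Remark 3.** Fix $\eta$, and compare with the nested Picard iteration, which calls the inner solver $j$ times in each outer step. By (19) with $\omega=1$, it contracts by $1-\varepsilon/2$ per outer step once $\eta^j\le\varepsilon/4$. It therefore needs $O(\varepsilon^{-1}\ln(1/\varepsilon))$ calls per digit. On the other hand,

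$$\Gamma_p=\frac12\ln\frac1\varepsilon\cdot\frac{e^a-1}a,\qquad a=\frac{\ln(1/\varepsilon)}{2p}.$$

By (6), no method (9) improves on that order, and the order is attainable exactly when $p=\Omega(\ln(1/\varepsilon))$.

## 5. Examples

The constants in (6) have not been optimized. The following examples, derived from Theorems 1–3, show the actual sizes in two cases.

**Example 1.** Let $\nu=0.99$ and consider the inexact ASOR-like method. Theorem 3 gives the following guarantees.

| Parameter | Convergence for all AVEs and all runs |
|---|---|
| $\omega=1$, as in [7] | if and only if $\eta<1/199$ |
| $\omega=(\sqrt\nu+1-\sqrt{2\sqrt\nu+1-\nu})/\nu\approx0.587$, as in [6] | holds for $\eta\le1/8$ |
| any $\omega\in(0,2)$ | fails for $\eta\ge1/5$ |

The under-relaxation recommended in [6] thus tolerates inner residuals more than 24 times larger than the Picard iteration does. No other $\omega\in(0,2)$ can improve on it by more than a factor of $1.6$.

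**Example 2.** Fix $\eta$ and put $\beta=\eta/(1-\eta^2)$. Consider the averaging method with one copy, $\omega=1$ and $\tau_1=\vartheta\sqrt\varepsilon$, where $0<\vartheta<\sqrt2/\beta$ is fixed. As $\varepsilon\to0$, the infimum of its factors is

$$1-\bigl(\vartheta-\tfrac12\beta^2\vartheta^3+o(1)\bigr)\varepsilon^{3/2}. \tag{26}$$

To see this, let $q=1-\varkappa\varepsilon^{3/2}$ with $\varkappa>0$ fixed, and write $\psi=\xi\varepsilon$ on the circle $|\lambda|=q$. The computations (23) and (24), with $\sigma=1-q^2$, give

$$(|1+s|-\eta|s|)^{-2}\le1+O(\psi),\qquad |K|^{-2}\ge1-O(\varepsilon)+\frac{\xi\psi}{2\vartheta^2}.$$

So the inequality in (16) holds once $\xi$ exceeds a constant independent of $\varepsilon$. For bounded $\xi$, (7) gives, uniformly,

$$\ln\frac{\nu|K|}{|1+s|-\eta|s|}=\varepsilon\Bigl(-1+\frac\varkappa\vartheta+\beta\xi-\frac{\xi^2}{2\vartheta^2}+o(1)\Bigr).$$

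The quadratic is largest at $\xi=\beta\vartheta^2$, and its maximum is negative exactly when $\varkappa<\vartheta-\frac12\beta^2\vartheta^3$. Theorem 2 applies for $\varkappa$ below this value and Theorem 1 for $\varkappa$ above it, which proves (26).

The best choice is $\vartheta=\sqrt{2/3}/\beta$. It gives the factor

$$1-(1+o(1))\,\frac{1-\eta^2}\eta\Bigl(\frac{2(1-\nu)}3\Bigr)^{3/2}.$$

## 6. Conclusions

We found the exact convergence domain of the ASOR-like method for $0<\omega<2$ under warm-started inexact solves. For a fixed inner tolerance, we also determined the optimal order of all stationary extensions (9) of the method. With a fixed number $p$ of copies, the worst-case cost per digit is of order $(1-\nu)^{-1-1/(2p)}$. With arbitrarily many copies, it is of order $(1-\nu)^{-1}\ln\frac1{1-\nu}$. The lower bounds already hold for $n=2$, and the upper bounds hold in every dimension.

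The lower bound depends on stationarity and on the form of step (4). It does not cover iteration-dependent parameters, other starting vectors for the inner solver, or feedback of the inner residual as in [11], and such methods can be faster. The optimal order for special classes of matrices, such as symmetric positive definite ones, is not settled here.
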